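\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\SECE}{\mathrm{LS}\text{-}\mathrm{ECE}}
\DeclareMathOperator{\sgn}{sgn}

\title{Where Is ECE Continuous? \\ A Short Proof via Even--Odd Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The expected calibration error (ECE) compares the probabilities that a model reports with the frequencies that follow those reports. It can jump under an arbitrarily small change of the model. Chidambaram, Lee, McSwiggen and Rezchikov determined where this happens: for data in a Polish space, ECE is continuous at a predictor in $L^p$ exactly when it equals the $L^1$ distance from that predictor to the true conditional probability. Their proof uses Kud\=o's limits of $\sigma$-algebras and the Kuratowski isomorphism theorem. We give a one-page proof from dominated convergence and the basic properties of conditional expectation. The main step rounds each prediction to a fine grid so that its parity records the sign of its error. The proof covers every $1 \le p \le \infty$ and every measurable input space.
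\end{abstract}

\section{Introduction}

A probabilistic classifier is \emph{calibrated} if, among the inputs to which it assigns probability $t$, the proportion of positive labels is $t$. Departures from calibration are usually reported through the \emph{expected calibration error} (ECE), and it has long been known that this quantity depends discontinuously on the classifier \citep{kakade,blasiok}.

\citet{clmr} located all of the discontinuities. Write $g^*$ for the conditional probability of a positive label given the input. Their main theorem, which closes Section 3.2 of their paper, says that for inputs in a Polish space and $1 \le p \le \infty$,
\[
\ECE \text{ is continuous at } g \text{ in } L^p
\quad\Longleftrightarrow\quad
\ECE(g) = \|g^* - g\|_1 .
\]

Both directions of their proof study the $\sigma$-algebra generated by a predictor near $g$. For sufficiency, they show that $\sigma(g)$ lies in the lower limit of $\sigma(g_n)$ whenever $g_n \to g$, and apply an inequality of \citet{kudo}. For necessity, they approximate $g$ by injective predictors, which reveal the entire input. This takes the Kuratowski isomorphism theorem and the measurability of the inverse of a Borel bijection.

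However, ECE is the expectation of an absolute value, and an absolute value is computed by choosing a sign. This suggests two questions:
\begin{itemize}
\item Is it enough to follow one sign, in place of a whole $\sigma$-algebra?
\item If so, does the input space need any structure?
\end{itemize}

\subsection{Summary of Main Contributions}

One sign is enough, and no structure is needed.
\begin{enumerate}
\item In Section \ref{sec:cont}, we prove the characterization for an arbitrary measurable input space (Theorem \ref{thm:main}). Continuous test functions replace Kud\=o's theory, and an explicit rounding (Lemma \ref{lem:round}) replaces the descriptive set theory. The complete proof consists of \eqref{eq:basic} and the first four statements of Section \ref{sec:general}.
\item With almost no further work, we obtain the size of every jump of ECE and show that its continuity points form a dense $G_\delta$ set (Corollary \ref{cor:jump}).
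\item In Section \ref{sec:ls}, we use test functions to reprove in a few lines the companion theorem of \citet{clmr} that logit-smoothed ECE is continuous. We need no regularity of the noise density.
\end{enumerate}

\subsection{Related Work}

\textbf{Discontinuities of ECE.} The closest work is \citet{clmr}, which contains the only earlier proof of the characterization that we know. We keep its outline, namely lower semicontinuity together with a continuous upper bound that is attained on a dense set. We replace the proofs of semicontinuity and of density, where all the difficulty lies. Our rounding also has a precursor there: in an example on $[0,1]^2$ with deterministic labels, those authors move the predictions onto two interleaved grids, one for each label. Our observation is that this device settles the general case once the label is replaced by the sign of $g^* - g$. The simplest instance is the two-point example of \citet{blasiok}.

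\textbf{Test functions.} Measuring calibration against a class of weight functions is standard \citep{kakade,widmann,gksz}, as is the fact that bounded weights recover ECE \citep[Lemma 2.2]{gopalanhu}. Deducing semicontinuity by restricting to continuous test functions is also classical. It is the usual proof that the total variation norm is weakly lower semicontinuous, and \citet{wuverdu} argue similarly for the minimum mean-square error. \citet{knudsen} gives a related $L^2$ semicontinuity result for conditional expectations. We claim no novelty for this technique, and we prove what we use of it.

\section{Background}

\textbf{Notation.} Let $\Omega_X$ be a measurable space, and let $(X,Y)$ have law $\pi$ on $\Omega_X \times \{0,1\}$. We identify a measurable function $g \colon \Omega_X \to \R$ with the random variable $g(X)$, and write $L^p$ for the real space $L^p(\Omega_X;\pi_X)$, where $\pi_X$ is the law of $X$. We put $g^* = \E[Y \mid X]$, and set $\sgn t = 1$ for $t \ge 0$ and $\sgn t = -1$ for $t < 0$. We use dominated convergence in its form for convergence in probability, which follows from the usual form by passing to subsequences.

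For $g \in L^1$, let $r_g = \E[Y \mid g] - g$, and define
\begin{equation}\label{eq:def}
\ECE_\pi(g) = \|r_g\|_1, \qquad D(g) = \|g^* - g\|_1 .
\end{equation}
The functional $D$ is continuous on every $L^p$, since $|D(f) - D(g)| \le \|f-g\|_1 \le \|f-g\|_p$.

The tower property gives $r_g = \E[g^* - g \mid g]$. Hence every $\sigma(g)$-measurable $W$ with $|W| \le 1$ satisfies
\begin{equation}\label{eq:basic}
\E[W (g^* - g)] \;=\; \E[W r_g] \;\le\; \ECE_\pi(g) \;\le\; D(g).
\end{equation}
The last step is the conditional Jensen inequality. The first inequality is an equality when $W = \sgn r_g$.

\section{Continuity Properties of ECE}\label{sec:cont}

We look briefly at finite input spaces, which explain the construction, and then prove the theorem. The proof does not depend on the finite case.

\subsection{Discrete Distributions}\label{sec:discrete}

Suppose that $\Omega_X$ is finite and each point has positive mass. Grouping the inputs by their prediction gives
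\begin{equation}\label{eq:finite}
\ECE_\pi(g) = \sum_{t \in g(\Omega_X)} \Big| \sum_{x \colon g(x) = t} \pi_X(x) \big(g^*(x) - g(x)\big) \Big| .
\end{equation}
Moving the absolute value inside the inner sum produces $D(g)$. Thus $\ECE_\pi(g) = D(g)$ if and only if no level set of $g$ contains both a point where $g < g^*$ and a point where $g > g^*$. To reach equality, a perturbation only has to keep the underestimates apart from the overestimates. This can be arranged on any space, by sending the former to even grid points and the latter to odd ones.

\subsection{General Probability Measures}\label{sec:general}

We return to an arbitrary $\Omega_X$. We first recall a standard approximation fact, with its proof.

\begin{lemma}\label{lem:approx}
Let $Z$ be a real random variable and let $A \in \sigma(Z)$. There are continuous functions $u_k \colon \R \to [0,1]$ such that $u_k(Z) \to \Ind_A$ in $L^1$.
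\end{lemma}

\begin{proof}
Consider the events whose indicators lie in the $L^1$ closure of $\{u(Z) : u \colon \R \to [0,1] \text{ continuous}\}$. This family is stable under complements (use $1-u$), finite intersections (use products) and increasing countable unions (the indicators converge in $L^1$), so it is a $\sigma$-algebra. It contains each event $\{Z \le t\}$ (use $e^{-k \max(z-t,0)}$), and therefore contains $\sigma(Z)$.
\end{proof}

This lets us test against continuous functions of the prediction, which pass to the limit.

\begin{theorem}[Lower Semicontinuity]\label{thm:lsc}
If $g_n \to g$ in $L^1$, then $\liminf_{n} \ECE_\pi(g_n) \ge \ECE_\pi(g)$.
\end{theorem}

\begin{proof}
Let $w \colon \R \to [-1,1]$ be continuous. Applying \eqref{eq:basic} to $g_n$ gives
\[
\ECE_\pi(g_n) \ge \E[w(g_n)(g^* - g_n)] \ge \E[w(g_n)(g^* - g)] - \|g_n - g\|_1 .
\]
Since $w(g_n) \to w(g)$ in probability, dominated convergence with the bound $|g^*-g|$ yields
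\[
\liminf_{n} \ECE_\pi(g_n) \ge \E[w(g)(g^* - g)] .
\]
Now take $w = 2u_k - 1$, with $u_k$ from Lemma \ref{lem:approx} for $Z = g$ and $A = \{r_g \ge 0\}$. As $k \to \infty$, the right side tends to $\E[(\sgn r_g)(g^* - g)] = \ECE_\pi(g)$, again by dominated convergence.
\end{proof}

Next comes the rounding. It moves each prediction slightly away from $g^*$, so that the error cannot switch sides, and it stores the side in a parity.

\begin{lemma}[Even--Odd Rounding]\label{lem:round}
For every $g \in L^1$ and every integer $n \ge 1$, there is a predictor $g_n$ with $|g_n - g| < 2/n$ everywhere and $\ECE_\pi(g_n) = D(g_n)$.
\end{lemma}

\begin{proof}
Define the measurable function $g_n$ by
\[
n\,g_n(x) =
\begin{cases}
\text{the largest even integer} \le n\,g(x) & \text{if } g(x) \le g^*(x), \\
\text{the smallest odd integer} \ge n\,g(x) & \text{if } g(x) > g^*(x).
\end{cases}
\]
Then $|g_n - g| < 2/n$. We have $g_n \le g^*$ where $ng_n$ is even and $g_n > g^*$ where it is odd. So the $\sigma(g_n)$-measurable sign $W = (-1)^{n g_n}$ satisfies $W(g^* - g_n) = |g^* - g_n|$. With this $W$, \eqref{eq:basic} reads $D(g_n) \le \ECE_\pi(g_n) \le D(g_n)$.
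\end{proof}

The characterization of \citet{clmr} follows, now without the Polish hypothesis.

\begin{theorem}[Continuity Points of ECE]\label{thm:main}
Let $1 \le p \le \infty$ and $g \in L^p$. The functional $\ECE_\pi \colon L^p \to \R$ is continuous at $g$ if and only if $\ECE_\pi(g) = \|g^* - g\|_1$.
\end{theorem}

\begin{proof}
Suppose that $\ECE_\pi(g) = D(g)$, and let $g_n \to g$ in $L^p$, hence in $L^1$. By Theorem \ref{thm:lsc} and \eqref{eq:basic},
\[
\ECE_\pi(g) \le \liminf_n \ECE_\pi(g_n) \le \limsup_n \ECE_\pi(g_n) \le \lim_n D(g_n) = D(g).
\]
The two ends agree, so $\ECE_\pi(g_n) \to \ECE_\pi(g)$.

Conversely, suppose that $\ECE_\pi$ is continuous at $g$. The roundings $g_n$ of Lemma \ref{lem:round} satisfy $\|g_n - g\|_p \le 2/n$, so
\[
\ECE_\pi(g) = \lim_n \ECE_\pi(g_n) = \lim_n D(g_n) = D(g). \qedhere
\]
\end{proof}

\begin{remark}
If $g$ takes values in $[0,1]$ and $n$ is odd, then $g_n$ also takes values in $[0,1]$: rounding $ng$ down to an even integer cannot pass $0$, and rounding it up to an odd integer cannot pass $n$. Theorem \ref{thm:main} therefore also holds within the space of $[0,1]$-valued predictors.
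\end{remark}

The same ingredients show how large the discontinuities are and how rarely they occur.

\begin{corollary}\label{cor:jump}
Let $1 \le p \le \infty$. For every $g \in L^p$,
\[
\lim_{\delta \downarrow 0} \, \inf_{\|f - g\|_p < \delta} \ECE_\pi(f) = \ECE_\pi(g),
\qquad
\lim_{\delta \downarrow 0} \, \sup_{\|f - g\|_p < \delta} \ECE_\pi(f) = D(g).
\]
Moreover, the continuity points of $\ECE_\pi$ form a dense $G_\delta$ subset of $L^p$.
\end{corollary}

\begin{proof}
The first limit follows from Theorem \ref{thm:lsc} and the choice $f = g$. The supremum in the second is at most $D(g) + \delta$ by \eqref{eq:basic}, and at least $\lim_n D(g_n) = D(g)$ by Lemma \ref{lem:round}. By Theorem \ref{thm:main}, the set of continuity points is $\bigcap_{k \ge 1} \{D - \ECE_\pi < 1/k\}$. Each of these sets is open by Theorem \ref{thm:lsc}, and their intersection is dense by Lemma \ref{lem:round}.
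\end{proof}

\begin{remark}
On a finite space, Theorem \ref{thm:main} becomes the sign condition of Section \ref{sec:discrete}. Section 3.1 of the arXiv version of \citet{clmr} states a separate pointwise criterion for this case, under which $g$ is a discontinuity whenever $|g^* - g| \ne |r_g|$ at a point of positive mass. That criterion should be replaced by the sign condition. For example, let $X$ be uniform on two points, with $g^* = (1/2, 1)$ and $g = (1/4, 1/4)$. Then $|g^* - g| = (1/4, 3/4)$ and $|r_g| = (1/2,1/2)$. But \eqref{eq:finite} gives $\ECE_\pi(f) = 3/4 - \E f$ whenever $\|f - g\|_\infty < 1/4$, so $g$ is a continuity point. Their general theorem is unaffected.
\end{remark}

\section{Logit Smoothed Calibration}\label{sec:ls}

To remove the discontinuities, \citet{clmr} write the predictor as $\rho \circ h$, with $h \colon \Omega_X \to \R$ measurable and $\rho \colon \R \to [0,1]$ increasing, and add noise $\xi$ independent of $(X,Y)$ to the logit $h$. Their logit-smoothed ECE is
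\[
\SECE_{\pi,\xi}(h) = \big\| \E[Y \mid T_h] - T_h \big\|_1, \qquad T_h = \rho(h + \xi).
\]
They prove that it is continuous in $L^\infty$ when $\xi$ has an almost everywhere continuous density. Test functions give this directly, with an explicit modulus of continuity.

\begin{theorem}\label{thm:ls}
Let $\xi$ have any Lebesgue density $p_\xi$, and put $\omega(t) = \int_\R |p_\xi(u - t) - p_\xi(u)| \, du$. For all measurable $h, \tilde h \colon \Omega_X \to \R$,
\[
\big| \SECE_{\pi,\xi}(h) - \SECE_{\pi,\xi}(\tilde h) \big| \le \E\big[\omega(h - \tilde h)\big].
\]
In particular, $\SECE_{\pi,\xi}$ is continuous under convergence in probability, and so in every $L^p$.
\end{theorem}

\begin{proof}
As in \eqref{eq:basic}, $\SECE_{\pi,\xi}(h)$ is the maximum of $\E[w(T_h)(Y - T_h)]$ over Borel $w \colon [0,1] \to [-1,1]$, attained when $w(T_h) = \sgn \E[Y - T_h \mid T_h]$. By independence,
\[
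\E[w(T_h)(Y - T_h)] = \E \int_\R w(\rho(u)) \, \big(Y - \rho(u)\big) \, p_\xi(u - h) \, du .
\]
The factor multiplying $p_\xi(u-h)$ lies in $[-1,1]$ and does not involve $h$. Replacing $h$ by $\tilde h$ therefore changes this expression by at most $\E[\omega(h - \tilde h)]$ for every $w$, and the same bound holds for the maximum. Finally, $\omega \le 2$, and $\omega(t) \to 0$ as $t \to 0$ because translation is continuous in $L^1(\R)$. The last claim follows by dominated convergence.
\end{proof}

\section{Conclusion}

The characterization of the continuity points of ECE comes down to two facts about signs. A sign that can be read from a predictor can be read approximately from every sufficiently close predictor, so ECE cannot jump down. The sign of the true error can be written into the last digit of any predictor, so nearby values of ECE always come arbitrarily close to $\|g^* - g\|_1$. Continuity holds exactly when ECE already has this value.

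\end{document}
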